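# The Total Worth of Short Term Predictions: A Sum Rule for Online Robust Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller with $L$ steps of forecasts can lose $\Theta(1/L)$ per step against an offline controller, but the inputs that force this loss are tailored to $L$. We ask how regret depends on $L$ when the input is held fixed. We work in the setting left open by Garg, Jayram, and Narayanaswamy (2013), where adversarial disturbances move the state, and we compete with the adaptive robust optimum. For $n$ states and value functions of span at most $D$, we prove that the average regret, *summed over all lookaheads*, can be kept to $O(Dn\log n)$ on every input. No mixing or convexity is assumed. In particular, the optimal regret is $o(1/L)$ on every stationary input. The bound is tight up to the logarithm. We also determine which regret-versus-lookahead curves can occur: they are exactly the non-increasing summable sequences.

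---

An operator of renewable generation and storage must decide how far ahead it is worth forecasting. The relevant object is the curve of regret against lookahead for the weather and prices that the operator actually faces.

Garg, Jayram, and Narayanaswamy (2013), henceforth GJN, modeled such problems as Markov Decision Processes (MDPs) with short term predictions. They obtained average regret of order $1/L$ and a matching lower bound. Two questions remain. Their disturbances cannot affect the transitions, a restriction that they point out and leave open. Also, their lower bound uses a different input for each $L$, so it does not tell us what a single regret curve can look like.

We answer both questions. Since $\sum 1/L$ diverges, the worst case rate puts no limit on the area under the regret curve. We show that the area is finite, even when an adversary who knows the whole future steers the state. Specifically, we

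- prove a **sum rule**: the average regrets at lookaheads $0,1,2,\dots$ add up to $O(Dn\log n)$ on every input (Theorem 2),
- deduce that the optimal regret curve of any stationary input is summable, and hence $o(1/L)$ (Theorem 3),
- realize every non-increasing curve of height at most $D/(8(L+1))$ and area at most a constant times $Dn$ as an exact regret curve (Theorem 4),
- and show that the $1/L$ rate can persist up to lookahead $2^{\Theta(n)}$ and no further (Theorems 1 and 4).

## Storage management with uncertain renewable supply

Consider a battery with $n$ charge levels. In slot $t$ the operator commits to a purchase and a consumption level, knowing only that the wind output lies in a set $\mathcal W_t$. The battery then absorbs the imbalance, so the wind changes the state.

An operator who knows all the sets in advance follows a feedback policy whose trajectory depends on the wind. There is no single offline path for an online algorithm to rejoin. We will track the offline *value function* instead.

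## Robust Markov Decision Process Model

There are $n$ states, a horizon $T$ and an initial state $x_1$. At step $t$ the controller chooses an action $u$, and nature then chooses $w\in\mathcal W_t$. The reward is $r_t(x,u,w)$ and the next state has law $P_t(\cdot\mid x,u,w)$. The Bellman operator is
$$(B_tv)(x)=\max_u\min_{w\in\mathcal W_t}\Big[r_t(x,u,w)+\sum_{x'}P_t(x'\mid x,u,w)\,v(x')\Big],$$
where the extrema are assumed to be attained. Stochastic MDPs are the case $|\mathcal W_t|=1$. Zero-sum stochastic games (Shapley 1953) are the case where $u$ is a mixed action.

Put $V_{T+1}=0$ and $V_t=B_tV_{t+1}$. The **weak offline** algorithm of GJN knows the data of all steps but not nature's choices. It guarantees $OFF=V_1(x_1)$.

Write $\operatorname{sp}(v)=\max v-\min v$. Our only structural assumption is
$$\operatorname{sp}(V_t)\le D\quad\text{for all }t.\tag{1}$$
With rewards in $[0,1]$, this holds with $D=\rho$ if the controller can always force the state to a maximizer of $V_{t+\rho}$ in $\rho$ steps. Indeed, every entry of $V_t$ then lies between $\max V_{t+\rho}$ and $\rho+\max V_{t+\rho}$. An example is a battery for which more charge is never worse and which can be filled in $\rho$ steps whatever the wind does.

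## Lookahead and regret against the weak offline

An **input** is a sequence $\omega=(\omega_1,\dots,\omega_T)$, fixed in advance. The symbol $\omega_t$ specifies $r_t,P_t,\mathcal W_t$. It may also carry any forecast about later steps, such as the nested disturbance sets of GJN. Inputs come from a known finite set $\Omega$ whose members satisfy (1). For instance, $\Omega$ may contain all such sequences over a finite alphabet. No bound below depends on $|\Omega|$ or on the numbers of actions and disturbances.

An algorithm with **lookahead** $L$ knows $\omega_{\le t+L}$ at step $t$. Let $ON$ be its expected reward against the worst strategy of nature, who knows all of $\omega$. Its **regret** is $OFF-ON\ge0$. For a family of algorithms, one for each $L$, we denote the regrets by $\mathrm{Reg}_L(\omega)$.

Identify vectors that differ by a constant, and set $d(v,z)=\operatorname{sp}(v-z)/(2D)$. Each $B_t$ is monotone and commutes with adding constants, so it is non-expansive for $d$. Let $K$ be the finite set of all $V_t(\omega)$, over all $t$ and all $\omega\in\Omega$. Its diameter is at most 1.

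Normalizing $\min v=0$ places $K$ in $[0,D]^n$. For an integer $\lambda\geq1$, the **$\lambda$-grid** of side $D/\lambda$ splits $K$ into at most $\lambda^n$ cells of diameter at most $1/\lambda$.

A **tracker** selects at step $t$ a guess $v_{t+1}\in K$, with $v_{T+1}=0$. The guess depends only on the visible input and the tracker's own coins. The tracker then plays an action attaining $(B_tv_{t+1})(x_t)$. Its **cost** is $\sum_{t=2}^T d(v_t,B_tv_{t+1})$. The following is a time varying form of the standard Bellman residual bound (Puterman 1994).

**Lemma 1.** *The regret of a tracker is at most $2D$ times its expected cost.*

*Proof.* Set $v_1=B_1v_2$ and $e_t=B_tv_{t+1}-v_t$. Whatever nature does, the conditional mean of $r_t+v_{t+1}(x_{t+1})$ is at least $v_t(x_t)+\min e_t$. So for fixed guesses, the expected reward is at least $v_1(x_1)+\sum_t\min e_t$. Backward induction gives $V_t\le v_t+\sum_{s\ge t}\max e_s$. The regret is therefore at most the expectation of $\sum_t\operatorname{sp}(e_t)$. □

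Every $L+1$ steps, a tracker can pick an input consistent with what it has seen and use that input's value functions. It pays only when it picks again, so
$$\mathrm{Reg}_L(\omega)/T\le 2D/(L+1).\tag{2}$$
This carries the $1/L$ rate over to disturbance-driven transitions. The rest of the paper improves on it.

## Non-triviality of summing over lookaheads

As forecasts extend, the set of candidates for $V_t$ shrinks. It is natural to charge regret to this shrinkage, measured at one resolution. Doing so gives the following bound.

**Theorem 1.** *For every $M\ge1$ there are randomized trackers such that, for every $\omega\in\Omega$,*
$$\frac1T\sum_{L=1}^M \mathrm{Reg}_L(\omega)\le 8Dn(1+\ln\lambda),\qquad \lambda=\Big\lceil\frac{\log_2(M+1)}n\Big\rceil .$$

*Proof.* Put $V_t=0$ for $t>T$. Let $K(t,s)$ consist of the values $V_t(\omega')$ over inputs $\omega'$ that agree with $\omega$ through step $s$. Call a set *separated* if its distances exceed $1/\lambda$. Fix a largest separated subset $S(t,s)$ of $K(t,s)$, and let $N(t,s)\le\lambda^n$ be its size.

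Any separated subset of $K(t,s)$ injects into $S(t,s)$ with each point moving at most $1/\lambda$. Otherwise Hall's theorem gives a part of it that has fewer neighbors in $S(t,s)$ than members. Exchanging those neighbors for that part would enlarge $S(t,s)$.

Let $b$ be the power of two with $2b-1\le L\le4b-2$. Start blocks of length $b$ at the times $t\ge2$ in a uniformly random residue class modulo $b$. At each start $t$ we maintain a uniformly distributed marker in $S=S(t,t+b-1)$, within $1/\lambda$ of $v_t$. Before the first start, draw this marker and follow an input that produces it.

At a start $t$, let $S'=S(t,t+2b-1)$ and $S''=S(t+b,t+2b-1)$. The set $S'$ injects into $S$ as above. Choose an input producing each point of $S'$. Their values at time $t+b$ are separated, by non-expansiveness, so $S'$ also injects into $S''$.

Couple the old marker with a uniform marker in $S''$ so that, with probability $|S'|/\max(|S|,|S''|)$, both are images of the same point of $S'$. On this event, follow the input chosen for that point, at cost at most $2/\lambda$. Otherwise follow an input producing the new marker, at cost at most 1. The expected cost of the block is at most
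$$\frac2\lambda+\ln\frac{N(t,t+b-1)}{N(t,t+2b-1)}+\ln\frac{N(t+b,t+2b-1)}{N(t,t+2b-1)}.$$

Each $t$ is a start with probability $1/b$, and at most $2b$ lookaheads use $b$. Summed over $b$ with $t$ fixed, the first logarithm telescopes to at most $n\ln\lambda$. The second does the same with $s=t+2b-1$ fixed, and it vanishes for $s\ge T$. The total cost is at most $4T\log_2(M+1)/\lambda+4Tn\ln\lambda$. Apply Lemma 1. □

Hence, for fixed $c>0$, average regret at least $cD/L$ at all $1\le L\le M$ forces $M\le2^{O(n)}$. However, the bound diverges as $M\to\infty$. A coarse resolution pays a rounding error in every block, while a fine one leaves many candidates to eliminate. A finite sum requires using all resolutions together. The obstacle is that Bellman operators preserve no grid.

## Quantifying uncertainty about the value function

We build a potential from distances alone, so that it responds well to Bellman operators. Grids will only measure information. We write $\lesssim$ for inequality up to an absolute constant.

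Let $\theta_0=1$, $\theta_1=(100n)^3$, and $\theta_{k+1}=\theta_k^{110n}$ for $k\ge1$. For $k\ge1$ put
$$\lambda_k=\theta_k^{20},\quad a_k=\theta_k^{10},\quad N_k=\lambda_k^n,\quad \tau_k=\frac1{\lambda_kN_k},$$
$$\ell_k=\ln N_{k+1},\quad \delta_k=\frac{\ell_k}{\lambda_k},\quad \Lambda_k=\frac{\lambda_k}{\tau_k^2}.$$
Since $\ell_k=2200n^2\ln\theta_k$ and $a_k\Lambda_k=\theta_k^{70+40n}$, we have
$$\ell_k\le\theta_k,\qquad \delta_k\le\theta_k^{-19},\qquad a_k\Lambda_k\le\theta_{k+1},\qquad e^{-\ell_k}\le\tau_k\delta_k^2/2.\tag{3}$$
At level zero, put $\lambda_0=\tau_0=0$, $\delta_0=\Lambda_0=1$ and $a_0=1/8$.

Let $\mathcal P_0=\{K\}$, and for $k\ge1$ let $\mathcal P_k$ be the partition of $K$ by the $\lambda_k$-grid. These partitions are nested. Sums over levels run from $0$ to some $k^*$ for which $\mathcal P_{k^*+1}$ consists of singletons.

Let $\mu$ be a probability measure on $K$ and let $h:K\to\mathbb R$ be 1-Lipschitz. At each level, with the index suppressed, define
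$$\kappa(v,z)=e^{-\lambda d(v,z)},\qquad Z(v)=\tau+\sum_z\kappa(v,z)\mu(z),$$
$$\Pi_vf=\sum_z\frac{\kappa(v,z)}{Z(v)}f(z)\mu(z),\qquad \widetilde\Pi_vf=\sum_z\frac{\kappa(v,z)+\tau}{Z(v)}f(z)\mu(z).$$
Thus $\widetilde\Pi_v$ is an average and $\Pi_v$ has mass at most 1. On functions of $(v,z)$, both act on $z$. Set
$$\xi(v,z)=h(z)-h(v)+d(v,z)\in[0,2d(v,z)].$$
The **potential** is
$$\Phi(\mu,h)=\sum_v\mu(v)h(v)+\sum_ka_k\Psi_k,\qquad \Psi_k=\sum_v\mu(v)\,\Pi_v(\xi^2).$$

If $d(v,z)>\delta$, then $\kappa(v,z)\le\tau\delta^2$ by (3). Consequently, at every level,
$$\Pi_v(\xi^pf)\le(2\delta)^p\,\widetilde\Pi_vf\qquad(p=1,2;\ f\ge0).\tag{4}$$

**Lemma 2.** *If $h\le\tilde h$ are both 1-Lipschitz, then $\Phi(\mu,h)\le\Phi(\mu,\tilde h)$.*

*Proof.* Let $\gamma=\tilde h-h$. Since $\xi,\gamma\ge0$, we have $(\xi+\gamma(z)-\gamma(v))^2\ge\xi^2-2\xi\gamma(v)$. By (4), $\Psi_k$ falls by at most $4\delta_k\sum_v\mu(v)\gamma(v)$. The first term of $\Phi$ rises by $\sum_v\mu(v)\gamma(v)$, and $\sum_k4a_k\delta_k\le1$. □

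The next lemma is the main step.

**Lemma 3.** *There is a function $H$ of $\mu$ alone, with $0\le H\lesssim n\ln(2n)$, such that $\Phi(\mu,h)-H(\mu)$ is jointly convex in the probability measure $\mu$ and the 1-Lipschitz function $h$.*

*Proof.* All functions below are continuous, so we may assume that $\mu$ has full support. We bound second derivatives along a line $(\mu+s\psi\mu,\ h+s\Delta)$. Primes denote derivatives at $s=0$, and norms and inner products are those of $L^2(\mu)$. The function $\psi$ has mean zero. Adding a constant to $\Delta$ changes no second derivative, so we take $\Delta$ to have mean zero too.

Put $y(v,z)=\Delta(z)-\Delta(v)$ and
$$\mathcal E_k=\sum_v\mu(v)\Pi_v(y^2),\qquad \mathcal E=\sum_ka_k\mathcal E_k.$$
Since $\mathcal E_0=2\|\Delta\|^2$, we have $\|\Delta\|^2\le4\mathcal E$.

Let $\psi_k$ be the conditional mean of $\psi$ given $\mathcal P_k$, and let $\varphi_k=\psi_{k+1}-\psi_k$. Then $\psi=\sum_k\varphi_k$, and $\varphi_k$ has mean zero on every cell of $\mathcal P_k$.

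Fix a representative point in each cell, denoted by the same letter as the cell. Put $I_0=\|\psi_1\|^2$, and for $k\ge1$ put
$$I_k=\|\psi_{k+1}\|^2+\sum_{c\in\mathcal P_k}p_c\,\widetilde\Pi_c(\psi_{k+1}^2),\qquad p_c=\mu(c)+1/N_k.$$
As $v$ ranges over a cell of $\mathcal P_k$, the weights in $\Pi_v$ and $\widetilde\Pi_v$ vary by a factor of at most $e^2$. Therefore, for all $k\ge0$,
$$\|\varphi_k\|^2\le\|\psi_{k+1}\|^2\le I_k,\qquad \sum_v\mu(v)\widetilde\Pi_v(\psi_{k+1}^2)\lesssim I_k.\tag{5}$$

**Step 1: a correlation bound.** We claim that if $j\ge1$ and $b$ is 1-Lipschitz with $|b|\le1$, then
$$|\langle\varphi_j,b\Delta\rangle|\lesssim\theta_j^{-5}\sqrt{I_j\mathcal E}.\tag{6}$$
Replacing $b$ by $b(c)$ on each cell $c\in\mathcal P_j$ changes the left side by at most $\|\varphi_j\|\|\Delta\|/\lambda_j$. Call $c$ *heavy* if $Z(c)\ge2\tau_j$, and *light* otherwise.

On a heavy cell, $\Pi_c1\ge1/2$. We may subtract the constant $\zeta_c=\Pi_c\Delta/\Pi_c1$ from $\Delta$ there without changing the inner product. For $v\in c$, Jensen's inequality gives $(\Delta(v)-\zeta_c)^2\le2e^2\Pi_v(y^2)$. So heavy cells contribute $\lesssim\sqrt{I_j\mathcal E_j}\le\theta_j^{-5}\sqrt{I_j\mathcal E}$.

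On a light cell, $\kappa(c,z)\ge1/e$ for $z\in c$, so
$$p_c\widetilde\Pi_c(\psi_{j+1}^2)\ge\frac{\|\psi_{j+1}1_c\|^2}{2eN_j\tau_j}\ge\frac{\lambda_j}{2e}\|\varphi_j1_c\|^2.$$
So light cells contribute $\lesssim\sqrt{I_j/\lambda_j}\,\|\Delta\|$. This proves (6).

**Step 2: the second derivative at level $k$.** Let $\eta(v)=\Pi_v(\xi^2)$. We have $Z'/Z=\Pi_v\psi$ and $Z''=0$. Differentiating $\eta Z=\sum_z\kappa\xi^2\mu$ gives
$$\eta'=2\Pi_v(\xi y)+\Pi_v\big((\xi^2-\eta(v))\psi\big),$$
$$\eta''=2\Pi_v(y^2)+4\Pi_v(\xi y\psi)-2\eta'\,\Pi_v\psi.$$
Since $\Psi_k''=\sum_v\mu(v)(\eta''+2\psi(v)\eta')$, it follows that
$$\Psi_k''=2\mathcal E_k+A_k(\psi)+Q_k(\psi,\psi),$$
where
$$A_k(f)=4\sum_v\mu(v)\,\Pi_v\Big(\xi y\,\big[f(v)+f(z)-\Pi_vf\big]\Big),$$
$$Q_k(f,g)=2\sum_v\mu(v)\,\big(f(v)-\Pi_vf\big)\,\Pi_v\big((\xi^2-\eta(v))g\big).$$

Split $\psi=\psi_{k+1}+\sum_{j>k}\varphi_j$. For the first piece, (4), (5) and Cauchy–Schwarz give
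$$|A_k(\psi_{k+1})|\lesssim\delta_k\sqrt{\mathcal E_kI_k},\qquad |Q_k(\psi_{k+1},\psi_{k+1})|\lesssim\delta_k^2I_k.\tag{7}$$

Cruder bounds suffice for the other pieces. For $k\ge1$, the density $\pi(v,z)=\kappa(v,z)/Z(v)$ is at most $1/\tau_k$ and is $(2\lambda_k/\tau_k)$-Lipschitz in each variable. For $k=0$ it equals 1. The function $\xi$ is at most 2 and is 2-Lipschitz in each variable.

Expand $y$ in $A_k(f)$, and collect the terms in which $f$ and $\Delta$ have the same argument. Every term has at most two factors $\pi$. Hence
$$A_k(f)=\langle f,b_1\Delta+b_2\rangle,$$
where $b_1$ has supremum norm and Lipschitz constant $\lesssim\Lambda_k$, and $b_2$ has Lipschitz constant $\lesssim\Lambda_k\|\Delta\|$. Apply (6) to $b_1$, and note that $|\langle\varphi_j,b_2\rangle|\le\|\varphi_j\|\operatorname{Lip}(b_2)/\lambda_j$. We get
$$|A_k(\varphi_j)|\lesssim\Lambda_k\theta_j^{-5}\sqrt{I_j\mathcal E}\qquad(j>k).\tag{8}$$

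Similarly, $Q_k(f,g)=\sum_{v,z}G(v,z)f(v)g(z)\mu(v)\mu(z)$, where
$$G(v,z)=2G_0(v,z)-2\sum_{\hat v}\mu(\hat v)\pi(\hat v,v)G_0(\hat v,z),\qquad G_0(v,z)=\pi(v,z)\big(\xi(v,z)^2-\eta(v)\big).$$
Since $0\le\eta\le4$, the kernel $G$ has Lipschitz constant $\lesssim\Lambda_k$ in each variable. Index the pieces of $\psi$ as $f_k=\psi_{k+1}$ and $f_j=\varphi_j$ for $j>k$. Suppose $J=\max(i,j)>k$. Then $f_J$ has mean zero on cells of diameter at most $1/\lambda_J$, so
$$|Q_k(f_i,f_j)|\lesssim\Lambda_k\sqrt{I_iI_j}/\lambda_J.\tag{9}$$

**Step 3: summing the levels.** Put $S=\sum_j\theta_j^{-4}\sqrt{I_j}$. The first term of $\Phi$ has second derivative $2\langle\psi,\Delta\rangle$. Its absolute value is $\lesssim S\sqrt{\mathcal E}$, by (6) for $j\ge1$ and by Cauchy–Schwarz for $j=0$.

By (3), $\sqrt{a_k}\,\delta_k\le\theta_k^{-4}$ and $\sum_{k<j}a_k\Lambda_k\lesssim\theta_j$. So (7) and (8) give
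$$\sum_ka_k|A_k(\psi)|\lesssim S\sqrt{\mathcal E}.$$
Also $\theta_J/\lambda_J\le\theta_i^{-4}\theta_j^{-4}$, so (7) and (9) give
$$\sum_ka_k|Q_k(\psi,\psi)|\lesssim S^2.$$
Since $\sum_k\theta_k^{-4}\le2$, there are absolute constants $C_1,C_2,C_3$ with
$$\Phi''\ge2\mathcal E-C_1S\sqrt{\mathcal E}-C_1S^2\ge-C_2S^2\ge-C_3\sum_k\theta_k^{-4}I_k.\tag{10}$$

**Step 4: constructing $H$.** The entropy of $\mu$ on $\mathcal P_{k+1}$ lies in $[0,\ln N_{k+1}]$ and has second derivative $-\|\psi_{k+1}\|^2$. This accounts for $I_0$ and for the first term of each $I_k$.

For the second term, fix $k\ge1$ and let $\alpha=1/\ell_k\le1/2$. For $c\in\mathcal P_k$ define
$$Y_c=\sum_{q\in\mathcal P_{k+1}}\big(\kappa(c,q)+\tau_k\big)\mu(q)^{1-\alpha},\qquad F_c=p_c^{1-\alpha}Y_c^\alpha.$$
We have $\mu(q)\le\mu(q)^{1-\alpha}\le e^2(\mu(q)+N_{k+1}^{-2})$ and $1/N_{k+1}\le\tau_k$. Hence $\tau_k\le Y_c\lesssim Z(c)\le2$. Moreover,
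$$-Y_c''=\alpha(1-\alpha)\sum_q\big(\kappa(c,q)+\tau_k\big)\mu(q)^{1-\alpha}\psi_{k+1}(q)^2\gtrsim\alpha Z(c)\,\widetilde\Pi_c(\psi_{k+1}^2).$$

The map $(p,Y)\mapsto p^{1-\alpha}Y^\alpha$ is concave, and $p_c$ is affine in $\mu$. Also $(p_c/Y_c)^\alpha\le(2/\tau_k)^\alpha\le e$ by (3). Therefore
$$-F_c''\ge\alpha\,(p_c/Y_c)^{1-\alpha}(-Y_c'')\gtrsim\alpha^2p_c\,\widetilde\Pi_c(\psi_{k+1}^2).$$
Finally $p_c^{-\alpha}\le N_k^\alpha\le e$, so $\sum_cF_c\lesssim\sum_cp_c\le2$.

Add a sufficiently large constant multiple of $\ell_k^2\sum_cF_c$ to the entropy on $\mathcal P_{k+1}$. This gives $H_k$ with $-H_k''\ge I_k$ and $0\le H_k\lesssim\ell_k^2\le\theta_k^2$. Let $H_0$ be the entropy on $\mathcal P_1$, and set $H=C_3\sum_k\theta_k^{-4}H_k$. By (10), $(\Phi-H)''\ge0$. Also $H\lesssim1+\ln N_1\lesssim n\ln(2n)$. □

## Tracking as a strategy for online optimization

Given a distribution on inputs, Algorithm 1 chooses its guesses to minimize the expected cost.

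---

**Algorithm 1** (Value function tracking with lookahead $L$)

**Setup:** A distribution on $\Omega$. Define backward in time
$$h_T(v)=d(v,B_T0),\qquad \bar h_{t+1}=\mathbb E[h_{t+1}\mid\omega_{\le t+L}],$$
$$h_t(v)=\min_{z\in K}\big\{d(v,B_tz)+\bar h_{t+1}(z)\big\}.$$

**Input at time $t$:** State $x_t$, previous guess $v_t$, and $\omega_{\le t+L}$.

**Output at time $t$:** Action $u_t$.

1. If $t=T$, set $v_{T+1}=0$. Otherwise, if $t=1$, let $v_2$ minimize $\bar h_2$ over $K$. In all other cases, let $v_{t+1}$ attain the minimum defining $h_t(v_t)$.
2. Take an action attaining $(B_tv_{t+1})(x_t)$.

---

**Theorem 2 (Sum rule).** *There is an absolute constant $C$ with the following property. For every finite set $\Omega$ of $n$-state inputs satisfying (1), there are randomized algorithms, one for each lookahead, such that*
$$\sum_{L=0}^\infty\frac{\mathrm{Reg}_L(\omega)}T\le C\,D\,n\ln(2n)\qquad\text{for every }\omega\in\Omega.$$
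*For any distribution on $\Omega$, the deterministic Algorithm 1 satisfies this bound in expectation.*

*Proof.* Assume $T\ge2$, since otherwise the cost is zero. Fix a distribution, and let $\mu_{t|s}$ be the law of $V_t$ given $\omega_{\le s}$. These measures do not depend on $L$. The functions $h_t$ and $\bar h_t$ do depend on $L$, and they are 1-Lipschitz.

By the recursion, the expected cost of Algorithm 1 is $\mathbb E\min_K\bar h_2$. This is at most $\mathbb E\,\Phi(\mu_{2|1+L},\bar h_2)$. At the other end, $\mu_{T|T+L}$ is the point mass at $V_T$ and $h_T(V_T)=0$, so $\Phi(\mu_{T|T+L},h_T)=0$. The expected cost is therefore at most the total expected drop of $\Phi$ along the chain
$$\cdots\to(\mu_{t|t+L-1},\bar h_t)\to(\mu_{t|t+L},h_t)\to(\mu_{t+1|t+L},\bar h_{t+1})\to\cdots$$
We sum the two kinds of drop over both $t$ and $L$.

*A forecast arrives.* The first pair is the conditional mean of the second. By Lemma 3 and Jensen's inequality, the expected drop is at most
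$$\mathbb EH(\mu_{t|t+L-1})-\mathbb EH(\mu_{t|t+L}).$$
For fixed $t$ this telescopes in $L$. These drops total $\lesssim Tn\ln(2n)$.

*Time advances.* Put $s=t+L$ and condition on $\omega_{\le s}$. Draw $\omega,\omega'$ independently from the conditional law, and let $d_t=d(V_t(\omega),V_t(\omega'))$. The two inputs share $B_t$ for $t\le s$, so $d_t\le d_{t+1}$ for all such $t$. At level $k$, write
$$\kappa_t=e^{-\lambda_kd_t},\qquad Z_t(\omega)=\tau_k+\mathbb E_{\omega'}\kappa_t.$$
Both are non-increasing in this range of $t$. In this notation, $\Psi_k(\mu_{t|s},h_t)=\mathbb E[\kappa_t\xi^2/Z_t]$.

First pass from $(\mu_{t|s},h_t)$ to $(\mu_{t+1|s},h_t\circ B_t)$. The function keeps its value on each input, $\xi$ does not decrease, and $Z$ does not increase. So the first term of $\Phi$ is unchanged, and $\Psi_k$ falls by at most
$$X_k(t,s)=4\,\mathbb E\big[d_t^2(\kappa_t-\kappa_{t+1})/Z_t\big].$$
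Next replace $h_t\circ B_t$ by $\bar h_{t+1}$. Both are 1-Lipschitz, and the recursion gives $h_t\circ B_t\le\bar h_{t+1}$ on $K$. By Lemma 2, this does not lower $\Phi$.

Now fix $s$ and sum over $t\le s$. We have $X_0=0$. For $k\ge1$, pairs with $d_t\le\delta_k$ contribute at most
$$4\delta_k^2\,\mathbb E\sum_t\frac{Z_t-Z_{t+1}}{Z_t}\le4\delta_k^2\ln(2/\tau_k)\le4\delta_k^2\ell_k.$$
For a fixed pair, the differences $\kappa_t-\kappa_{t+1}$ at times with $d_t>\delta_k$ sum to at most $e^{-\ell_k}$. These terms contribute at most $4e^{-\ell_k}/\tau_k\le2\delta_k^2$. By (3),
$$\sum_{t\le s}\sum_ka_kX_k(t,s)\lesssim1.$$
For $s\ge T$ we have $\omega=\omega'$, and all terms vanish. So these drops total $\lesssim T$.

The expected costs thus sum to $\lesssim Tn\ln(2n)$, and Lemma 1 gives the claim for Algorithm 1.

For the first claim, note that lookaheads $L\ge T-1$ reveal the whole input and allow cost zero. There are finitely many families of deterministic trackers for the remaining lookaheads. Consider the finite zero-sum game in which one player picks such a family, the other picks $\omega$, and the payoff is the summed cost. We have bounded the best response to every mixed choice of $\omega$. The minimax theorem gives a random family with the same bound on every $\omega$. Apply Lemma 1 again. □

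## Regret curves of stationary inputs

A **stationary input** is a stationary process $(\omega_t)$ over a finite alphabet, all of whose possible prefixes satisfy (1). Its **regret curve** is
$$R(L)=\limsup_{T\to\infty}\frac1T\,\inf\,\mathbb E[OFF-ON],$$
where the infimum is over algorithms with lookahead $L$. The curve is non-negative and non-increasing.

**Theorem 3.** *Every stationary input satisfies*
$$R(L)\le\frac{2D}{L+1},\qquad \sum_{L=0}^\infty R(L)\le C\,D\,n\ln(2n),\qquad \lim_{L\to\infty}L\,R(L)=0.$$

*Proof.* The first bound is (2). For the second, fix $T$ and let $c_L$ be the expected cost of Algorithm 1 at horizon $T$. Over a longer horizon, run it afresh on consecutive segments of length $T$.

At the start $t$ of a later segment, the old guess is $v_t=0$. With $V$ denoting that segment's value functions, the residual there satisfies
$$\operatorname{sp}(B_tv_{t+1})\le\operatorname{sp}(V_t)+\operatorname{sp}(v_{t+1}-V_{t+1})\le3D.$$
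A final incomplete segment adds a bounded amount. Stationarity and the proof of Lemma 1 give $R(L)\le(2Dc_L+3D)/T$. Sum over $L\le M$ and use the cost bound proved in Theorem 2. Then let $T\to\infty$, followed by $M\to\infty$.

Finally, monotonicity gives $LR(L)\le2\sum_{j\ge L/2}R(j)$, which tends to zero. □

The same concatenation transfers Theorem 1 to $R$.

## Discussions and Conclusions

The two inequalities in Theorem 3 are nearly the only constraints on a regret curve.

**Theorem 4.** *Let $m\ge1$ be an integer, and let $f\ge0$ be non-increasing with*
$$f(L)\le\frac D{8(L+1)},\qquad\sum_{L=0}^\infty f(L)\le\frac{Dm}8.$$
*There is a stationary input with $2m+1$ states, deterministic transitions and span at most $D$ whose regret curve is exactly $f$.*

*Proof.* By scaling rewards, assume $D=1$. We first realize, with two states, any non-increasing $g\ge0$ such that $g(0)+\sum_Lg(L)\le1/2$.

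The state is a bit, and the action is the next bit. Divide time into blocks by a stationary renewal process. Blocks of length $b\ge2$ occur at rate $2(g(b-2)-g(b-1))$ per step. They fill a fraction $2g(0)+2\sum_Lg(L)\le1$ of the time, and blocks of length one fill the rest. Rewards are 0 except as follows:

- The first step of every block pays 1.
- An interior step pays 1 if the bit is kept.
- The last step of a block of length at least two pays 1 if the current bit equals an independent fair coin, which is part of that step's symbol.

From either state, the offline algorithm loses at most one reward in total.

If $b\le L+1$, the online algorithm sees the coin at the block's first step and loses nothing. If $b\ge L+2$, its bit after the first step is wrong with probability $1/2$. It then loses a reward, either by changing the bit or at the last step. Keeping the bit loses exactly one reward in that case. Blocks with $b\ge L+2$ occur at rate $2g(L)$, so the optimal loss per step is $g(L)$.

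Now cut $\{0,1,\dots\}$ greedily into intervals $[L_j,L_{j+1})$ on which the sum of $f$ lies in $[1/8,1/4]$, followed by an infinite interval with a smaller sum. At most $m$ intervals have positive sum. For each of them put
$$g_j(L)=f(\max(L,L_j))\ \text{ for }L<L_{j+1},\qquad g_j(L)=0\ \text{ otherwise}.$$
Pad with zero curves to obtain $m$ curves. Then $\max_jg_j=f$, and
$$g_j(0)+\sum_Lg_j(L)\le(L_j+1)f(L_j)+1/4\le1/2.$$

Take independent two-state systems for $g_1,\dots,g_m$. Add an initial state, paying 1, at which nature chooses the system to enter. Every entry of $V_t$ lies in $[T-t,T-t+1]$, so the span is at most 1.

Nature can always enter a system maximizing $g_j(L)$, so $R(L)\ge f(L)$. Conversely, under the strategy above the average loss in system $j$ tends almost surely to $g_j(L)$, by the renewal reward theorem. By bounded convergence, the expected maximum over $j$ tends to $f(L)$. Hence $R(L)=f(L)$. □

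Take $f(L)=D/(8(L+1))$ for $L<2^m-1$, and zero afterwards. Its sum lies between $Dm/16$ and $Dm/8$. So the sum rule is tight up to the factor $\ln(2n)$, and the threshold $2^{O(n)}$ obtained from Theorem 1 has the right order in the exponent.

Taking $m=1$ and $D=8\sum_Lf(L)$ realizes any non-increasing summable $f$. Together with Theorem 3, this gives the characterization: **a non-negative sequence is the regret curve of a finite system of bounded span if and only if it is non-increasing and summable.** In particular, the conclusion $o(1/L)$ cannot be improved to $O(L^{-1-\epsilon})$ for any $\epsilon>0$.

**Computational considerations:** Our results concern the value of information. Algorithm 1 is a dynamic program over input histories and may take exponential time. The guarantee for individual inputs uses the minimax theorem, and the constant $C$ is not optimized. We leave open whether an efficient algorithm attains the sum rule, and whether the logarithm can be removed.

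**Other dynamic programs:** The bound on tracking cost uses only non-expansiveness and the number of grid cells. It therefore applies to any backward recursion on $\mathbb R^n$ that is monotone, commutes with constants, and satisfies (1).

**Prior work:** Tight bounds of order $1/L$ at a single lookahead go back to benefit task systems (Jayram et al. 2001). GJN developed them for MDPs with dynamic uncertainty, and Garg and Pichkhadze (2019) for online decoding. The core model of these works has a controller that determines its own path. Exponential decay in $L$ is known under a uniform mixing condition (Zhang, Nakahira, and Qu 2025), and for controllable linear systems with strongly convex costs (Lin et al. 2021). Robust MDPs with known data were studied by Iyengar (2005) and by Nilim and El Ghaoui (2005). Work on forecast horizons asks when a finite lookahead fixes the optimal decision exactly (Chand, Hsu, and Sethi 2002); such a horizon need not exist for a battery (Prat et al. 2024). We know of no earlier bound below $1/L$ for disturbance-driven transitions that assumes only bounded span.

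Several ideas in the proofs come from elsewhere. Entropy telescopes over window lengths in prediction problems (Crutchfield and Feldman 2003; Sharan et al. 2018), where decisions do not affect the state. Spreading uniformly over surviving candidates, as in Theorem 1, comes from Borodin, Linial, and Saks (1992). Bounding Bayesian regret by information and then applying minimax follows Russo and Van Roy (2016) and Bubeck et al. (2015). Lemma 3 combines chaining (Dudley 1967) with the special function method for martingales (Burkholder 1984), brought to online learning by Foster, Rakhlin, and Sridharan (2018). The mean of $-\ln Z$ is a version of the similarity-sensitive entropy of Leinster and Cobbold (2012).
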